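\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Convergence Proof for Stagewise Neyman--Pearson Detection with One-bit Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fusion center that repeatedly receives conditionally independent bits from $n$ informative, imperfect sensors and remembers only its last decision. Zeng, Ren and Wu found the limiting detection probability of the oracle algorithm, which performs a Neyman--Pearson (N-P) test of a fixed level $\alpha\in(0,1)$ at every stage. They also showed that a low-complexity stationary algorithm has the same limit and the same exponential rate. We give a short proof of these results that assumes only the N-P lemma. At each stage, the distance to the claimed limit is updated by an affine map. Both coefficients are nonnegative for the oracle, and the constant term vanishes for the low-complexity rule. These two facts give the limit with an explicit error bound. The exact rate follows because the oracle chooses among finitely many rules. The limit is proved for all $n\ge1$. So is the rate, except for a single sensor whose false alarm probability is $\alpha$, where convergence takes one step.
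\end{abstract}

\begin{IEEEkeywords}
Distributed detection; Neyman--Pearson; Finite memory; Convergence rate
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} a parallel sensor network, local detectors report to a fusion center (FC), which decides between two hypotheses. If the reports keep arriving, the FC can improve its decision by remembering something about the past. The smallest useful memory is a single bit holding the previous decision.

Zeng, Ren and Wu~\cite{zrw} determined what this bit achieves when a Neyman--Pearson (N-P) test is performed at every stage: the odds ratio of the global decision converges to the product of the odds ratios of the sensors. A much cheaper stationary rule has the same limit and the same rate of convergence. In this paper we give a simpler proof of this result, covering all three theorems of~\cite{zrw}.

\subsection{Related literature}
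Testing with finite memory was studied by Cover~\cite{cover} and by Cover, Freedman and Hellman~\cite{cfh}; see~\cite{survey} for a survey. Hellman and Cover~\cite{hc} solved the steady-state problem for randomized time-invariant rules. We use two of their ideas. One is to compare transition probabilities under the two hypotheses through the extreme values of the likelihood ratio (LR). The other is to change state only on extreme observations. Theorem~\ref{thm:stationary} below is essentially their two-state result in N-P form, and we claim no novelty for its proof. A recent treatment that describes rules by two switching functions, as we do, is~\cite{mp}. These steady-state results do not describe an FC that re-optimizes at each stage. Kam \emph{et al.}~\cite{kam} studied such an FC under the Bayesian criterion.

For the N-P criterion, the only earlier proof known to us is that of~\cite{zrw}. It describes the segments of the receiver operating characteristic (ROC) and bounds the first stage by a calculus argument in two cases. It controls later stages by an imported theorem on fusing three or more detectors~\cite[Lemma~2]{zrw}, and identifies the limit through a separate analysis of the stationary algorithm. For the rate, it orders the joint LRs and computes the parameters of both algorithms, again in two cases.

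The low-complexity rule and the formulas for the limit and the rate are taken from~\cite{zrw}. Appendix~C of that paper also uses affine recursions and finds that those of the two algorithms eventually agree. Our route to this last fact is a finiteness argument of the kind familiar from turnpike theorems for value iteration~\cite{shapiro}.

\subsection{Main results}
Our contribution is the proof. Let $e_k$ be the claimed limit minus the detection probability at stage $k$. Every rule gives
\[
e_k=s\,e_{k-1}+d,
\]
where $s$ and $d$ depend only on the rule. The Hellman--Cover inequality says that $d\ge0$ for any rule that preserves the false alarm bound. Under the assumptions of Section~\ref{sec:problem}, we draw three consequences.
\begin{enumerate}
\item[$(i).$] The oracle has $s\ge0$, and it may always choose the low-complexity rule, which has $d=0$ and $s=a<1$. Hence $0\le e_k\le a\,e_{k-1}$ (Theorem~\ref{thm:oracle}). This proves the limit, extends its formula to $n=1$, and bounds the error at every stage.
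\item[$(ii).$] Among stationary rules that can change the stored bit and meet the bound in steady state, the optimal ones are those with $d=0$ (Theorem~\ref{thm:stationary}).
\item[$(iii).$] The oracle's $d$ takes finitely many values and tends to zero, so it eventually vanishes. Apart from one degenerate single-sensor case, this gives the exact rate $a$ (Theorem~\ref{thm:rate}).
\end{enumerate}
The ROC geometry, the imported fusion theorem, the sorting of LRs and both case analyses are no longer needed.

Section~\ref{sec:problem} gives the model and Section~\ref{sec:prelim} the single lemma. Sections~\ref{sec:oracle} and~\ref{sec:low} treat the two algorithms, with theorems numbered as in~\cite{zrw}. Section~\ref{sec:conclusion} discusses the sense in which they are optimal.

\section{Problem formulation}\label{sec:problem}
\subsection{System Architecture}
At stage $k=1,2,\ldots$, the FC receives a vector $\bm u^k\in\{0,1\}^n$ from $n\ge1$ sensors. Its $i$-th entry equals $1$ with probability $p_i$ under $H_1$ and $q_i$ under $H_0$. We keep the assumptions of~\cite{zrw}.

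\begin{assumption}\label{as:indep}
One hypothesis holds at all stages. Given that hypothesis, all sensor bits are mutually independent.
\end{assumption}
\begin{assumption}\label{as:prod}
$0<q_i<p_i<1$ for every $i$.
\end{assumption}

Let $P$ and $Q$ be the laws of $\bm u^k$ under $H_1$ and $H_0$. Write $P[h]=\sum_xP(x)h(x)$, and similarly $Q[h]$.

The FC computes its decision $u_0^k\in\{0,1\}$ from $u_0^{k-1}$, $\bm u^k$ and fresh randomness. A fusion rule is thus a pair $\Gamma=(f,g)$ of functions $\{0,1\}^n\to[0,1]$. On receiving $x$, it turns a stored $0$ into $1$ with probability $f(x)$, and a stored $1$ into $0$ with probability $g(x)$.

The detection probability $p_0^k$ and the false alarm probability $q_0^k$ are the probabilities that $u_0^k=1$ under $H_1$ and $H_0$. If $(f,g)$ is used at stage $k$, Assumption~\ref{as:indep} gives
\begin{equation}\label{eq:rec}
\begin{aligned}
p_0^k&=p_0^{k-1}(1-P[g])+(1-p_0^{k-1})P[f],\\
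q_0^k&=q_0^{k-1}(1-Q[g])+(1-q_0^{k-1})Q[f].
\end{aligned}
\end{equation}

\subsection{Problem of Interest}
Fix $\alpha\in(0,1)$; the endpoints are covered in Remark~\ref{rem:endpoints}. There are two problems.
\begin{enumerate}
\item[$(i).$] \emph{Stagewise:} given the rules used before stage $k$, maximize $p_0^k$ subject to $q_0^k\le\alpha$.
\item[$(ii).$] \emph{Stationary:} use one rule at all stages, and maximize its steady-state detection probability subject to a steady-state false alarm probability of at most $\alpha$.
\end{enumerate}
Call a rule \emph{admissible} if
\begin{equation}\label{eq:adm}
(1-\alpha)Q[f]\le\alpha Q[g].
\end{equation}
When $q_0^{k-1}=\alpha$, this is equivalent to $q_0^k\le\alpha$ by~\eqref{eq:rec}. It will also be the constraint in the stationary problem.

\section{Preliminaries: One Stage of Fusion}\label{sec:prelim}
An \emph{LR test} with parameters $(t,\lambda)$ outputs $1$ with probability $1$, $\lambda$ or $0$ according as the LR is greater than, equal to or less than $t$. We use the N-P lemma~\cite[Theorem~3.2.1]{lr} in the following form. On a finite sample space whose points all have positive probability under $H_0$, there is an LR test with false alarm probability exactly $\alpha$. Any such test maximizes the detection probability among all tests with false alarm probability at most $\alpha$.

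Let $\bm0$ and $\bm1$ be the all-zero and all-one vectors, and put
\[
L=P/Q,\qquad m=L(\bm0),\qquad M=L(\bm1),
\]
\[
R_i=\frac{p_i(1-q_i)}{(1-p_i)q_i}>1,\qquad R=\prod_{i=1}^nR_i=\frac Mm .
\]
Since $L(x)=m\prod_{i:x_i=1}R_i$, the minimum of $L$ is attained only at $\bm0$ and the maximum only at $\bm1$. The claimed limit is
\begin{equation}\label{eq:pstar}
p^*=\frac{\alpha R}{1+\alpha(R-1)}\in(\alpha,1).
\end{equation}

The \emph{extreme rule} $\Gamma_\theta$ changes the stored bit only when all sensors disagree with it. It is given by
\begin{equation}\label{eq:extreme}
f(\bm1)=\frac{\theta}{Q(\bm1)},\qquad
g(\bm0)=\frac{(1-\alpha)\theta}{\alpha Q(\bm0)},
\end{equation}
with $f$ and $g$ zero elsewhere. These values are probabilities exactly when
\[
0\le\theta\le\theta^*:=\min\Big\{Q(\bm1),\frac{\alpha}{1-\alpha}Q(\bm0)\Big\}.
\]
Each $\Gamma_\theta$ satisfies~\eqref{eq:adm} with equality, and $\Gamma_0$ simply keeps the stored bit.

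For any rule define
\[
s(\Gamma)=P[1-f-g],\qquad d(\Gamma)=p^*P[g]-(1-p^*)P[f].
\]
In terms of the gap $e_k=p^*-p_0^k$, the first line of~\eqref{eq:rec} reads
\begin{equation}\label{eq:key}
e_k=s(\Gamma)\,e_{k-1}+d(\Gamma).
\end{equation}

\begin{lemma}\label{lem}
The coefficients in~\eqref{eq:key} have the following properties.
\begin{enumerate}
\item[$(1)$.] If $\Gamma$ is admissible, then $d(\Gamma)\ge0$, with equality if and only if $\Gamma=\Gamma_\theta$ for some $\theta\in[0,\theta^*]$.
\item[$(2)$.] On $[0,\theta^*]$, the slope $s(\Gamma_\theta)$ decreases strictly from $1$ to
\begin{equation}\label{eq:a}
a:=1-\min\Big\{\frac{P(\bm1)}{p^*},\frac{P(\bm0)}{1-p^*}\Big\}\in[0,1).
\end{equation}
Moreover, $a=0$ if and only if $n=1$ and $\alpha=q_1$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:lem} for the proof.

\section{The Oracle Optimal Algorithm}\label{sec:oracle}
The \emph{oracle algorithm}~\cite[Eq.~(12)]{zrw} solves the stagewise problem. At stage $k$ it applies to $(u_0^{k-1},\bm u^k)$ the LR test with false alarm probability exactly $\alpha$.

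The initial bit $u_0^0$ is an independent coin with the same law under both hypotheses. It cancels from the LR, so its bias has no effect on any decision. In~\cite{zrw} the coin is fair; we take $p_0^0=q_0^0=\alpha$. Then $q_0^k=\alpha$ for all $k\ge0$, and the LR at every stage $k\ge1$ is
\begin{equation}\label{eq:LR}
\begin{aligned}
\Lambda^k(1,x)&=\frac{p_0^{k-1}}{\alpha}L(x),\\
\Lambda^k(0,x)&=\frac{1-p_0^{k-1}}{1-\alpha}L(x).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:oracle}
Let Assumptions~\ref{as:indep} and~\ref{as:prod} hold, with $n\ge1$ and $\alpha\in(0,1)$. The oracle algorithm satisfies
\[
0\le p^*-p_0^k\le a^k(p^*-\alpha),\qquad k\ge1,
\]
where $a^k$ is the $k$-th power of the constant in~\eqref{eq:a}. In particular,
\[
\lim_{k\to\infty}p_0^k=\frac{\alpha\prod_{i=1}^nR_i}{1+\alpha\left(\prod_{i=1}^nR_i-1\right)}.
\]
\end{theorem}
The proof, in Appendix~\ref{app:oracle}, compares the oracle with $\Gamma_0$ for the lower bound and with $\Gamma_{\theta^*}$ for the upper bound.

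\begin{remark}\label{rem:endpoints}
The limit formula also holds for $\alpha\in\{0,1\}$. Every finite history of messages has positive probability under both hypotheses. Hence $q_0^k=\alpha\in\{0,1\}$ forces $p_0^k=\alpha$, which is the value of the formula.
\end{remark}

\section{The Low-complexity Algorithm}\label{sec:low}
\subsection{Algorithm and Analysis}
Suppose that one rule $\Gamma\ne\Gamma_0$ is used at all stages. Its steady-state probabilities are the unique fixed points of~\eqref{eq:rec},
\begin{equation}\label{eq:steady}
p_0^\infty=\frac{P[f]}{P[f]+P[g]},\qquad
q_0^\infty=\frac{Q[f]}{Q[f]+Q[g]}.
\end{equation}
Unless the rule always flips the bit ($f\equiv g\equiv1$), both recursions have slopes in $(-1,1)$ and converge to these values from any start.

\begin{theorem}\label{thm:stationary}
Under the hypotheses of Theorem~\ref{thm:oracle}, the maximum of $p_0^\infty$ over stationary rules $\Gamma\neq\Gamma_0$ with $q_0^\infty\le\alpha$ is $p^*$. The maximizers are exactly the rules $\Gamma_\theta$ with $0<\theta\le\theta^*$.
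\end{theorem}
\begin{proof}
By~\eqref{eq:steady}, $q_0^\infty\le\alpha$ is equivalent to~\eqref{eq:adm}. By~\eqref{eq:key}, $p^*-p_0^\infty=d(\Gamma)/(1-s(\Gamma))$, and the denominator is positive. Now apply Lemma~\ref{lem}(1).
\end{proof}

This contains~\cite[Theorem~2]{zrw}. The rules considered there apply one of two LR tests to $\bm u^k$, according to the stored bit. The tests have false alarm probabilities $q_{0,0}=Q[f]$ and $q_{0,1}=1-Q[g]$, and the constraint is equality in~\eqref{eq:adm}. The rule $\Gamma_\theta$ belongs to this class, with
\begin{gather*}
(t_0,\lambda_0)=(M,f(\bm1)),\qquad (t_1,\lambda_1)=(m,1-g(\bm0)),\\
(q_{0,0},q_{0,1})=(\theta,\,1+\theta-\theta/\alpha).
\end{gather*}

The \emph{low-complexity algorithm}~\cite[Eq.~(28)]{zrw} uses $\Gamma_{\theta^*}$ at every stage, starting from a stored $0$ or a stored $1$. It takes $O(n)$ operations per stage, since it only checks for unanimity and tosses a coin.

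\subsection{Comparison with the Oracle: Convergence Rate}
\begin{theorem}\label{thm:rate}
In addition to the hypotheses of Theorem~\ref{thm:oracle}, suppose that $n\ge2$ or $\alpha\ne q_1$. Then the oracle uses $\Gamma_{\theta^*}$ at all sufficiently late stages. For both algorithms, $p_0^k\ne p^*$ for all $k$, and
\[
\frac{|p_0^{k+1}-p^*|}{|p_0^k-p^*|}=a\in(0,1)
\]
for all sufficiently large $k$.
\end{theorem}
See Appendix~\ref{app:rate} for the proof.

\begin{remark}
The rate in~\cite[Theorem~3]{zrw} is written in two cases, using $Q_3=(1-\alpha)/(\alpha R)$ and $Q_4=\alpha Q(\bm0)/((1-\alpha)Q(\bm1))$. It equals~\eqref{eq:a}, because $1+Q_3=1/p^*$, $1+1/Q_3=1/(1-p^*)$, and $Q_4$ is the ratio of the second term of the minimum to the first. In the excluded case $n=1$, $\alpha=q_1$, we have $a=0$. Both algorithms then have $p_0^k=p^*$ for all $k\ge1$, so the quotient is undefined.
\end{remark}

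\section{Conclusion and discussion}\label{sec:conclusion}
The limit of the oracle, the optimal stationary rules and the common rate all follow from the two coefficients in~\eqref{eq:key}. Our proof compares the oracle with another rule for one stage only, starting from the oracle's own memory. This matters, because the oracle need not dominate every sequence of rules that respects the false alarm bound.

\begin{example}
Let $n=2$, $p_i=2/3$, $q_i=1/3$ and $\alpha=65/81$, so that $R=16$ and $p^*=65/66$. In the first two stages, output $1$ if any sensor has reported $1$ so far. Afterwards keep the stored bit. Then $q_0^1=5/9<\alpha$, and for all $k\ge2$,
\[
q_0^k=1-(2/3)^4=\alpha,\qquad p_0^k=80/81>p^*.
\]
\end{example}

The example does not conflict with the three theorems. It does show that the unnumbered assertion in~\cite[Section~V-A]{zrw}, that the low-complexity algorithm solves problem~(18) of that paper, fails if arbitrary time-varying rules are allowed. Theorem~\ref{thm:stationary} gives the optimality that holds among stationary rules.

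\appendices
\section{Proof of Lemma~\ref{lem}}\label{app:lem}
Put $D=\alpha M+(1-\alpha)m$, so that
\begin{equation}\label{eq:D}
p^*=\alpha M/D,\qquad 1-p^*=(1-\alpha)m/D.
\end{equation}

(1) Since $m\le L\le M$, we have $P[g]\ge mQ[g]$ and $P[f]\le MQ[f]$. With~\eqref{eq:D} and~\eqref{eq:adm}, this gives
\[
d(\Gamma)\ge\frac{mM}{D}\big(\alpha Q[g]-(1-\alpha)Q[f]\big)\ge0.
\]
Both inequalities are tight exactly when $g$ vanishes off $\bm0$, $f$ vanishes off $\bm1$, and~\eqref{eq:adm} is an equality. This says that $\Gamma=\Gamma_\theta$ with $\theta=Q[f]$.

(2) By~\eqref{eq:extreme},
\[
s(\Gamma_\theta)=1-f(\bm1)P(\bm1)-g(\bm0)P(\bm0)=1-\theta D/\alpha .
\]
This is strictly decreasing in $\theta$, and by~\eqref{eq:D} it equals $a$ at $\theta^*>0$. The middle expression shows that $a\ge1-P(\bm1)-P(\bm0)\ge0$. Equality holds throughout exactly when $n=1$ and $f(\bm1)=g(\bm0)=1$ at $\theta^*$, that is, when $n=1$ and $\alpha=q_1$.\hfill$\square$

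\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
Let $\Gamma^k=(f_k,g_k)$ be the oracle's rule at stage $k$, and put $s_k=s(\Gamma^k)$ and $d_k=d(\Gamma^k)$. By the N-P lemma, $\Gamma^k$ is admissible and minimizes the right side of~\eqref{eq:key} over all admissible rules.

\textit{Part I.} Comparison with $\Gamma_0$ shows that $p_0^k$ is nondecreasing, so $p_0^{k-1}\ge\alpha$. By~\eqref{eq:LR}, $\Lambda^k(1,x)\ge\Lambda^k(0,x)$ for all $x$. The LR test is therefore at least as likely to output $1$ at $(1,x)$ as at $(0,x)$. That is, $1-g_k\ge f_k$, whence $s_k\ge0$. Also $d_k\ge0$ by Lemma~\ref{lem}. Since $e_0=p^*-\alpha>0$, induction in~\eqref{eq:key} gives $e_k\ge0$.

\textit{Part II.} The rule $\Gamma_{\theta^*}$ has $s=a$ and $d=0$. Comparison with it gives $e_k\le a\,e_{k-1}$, and so $e_k\le a^ke_0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
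Lemma~\ref{lem} gives $0<a<1$. For the low-complexity algorithm,~\eqref{eq:key} gives $e_k=a^ke_0$, where $e_0\in\{p^*,p^*-1\}$ is nonzero. It remains to treat the oracle, for which $e_k=s_ke_{k-1}+d_k$ with $s_k,d_k\ge0$.

\textit{Part I.} By Lemma~\ref{lem}, either $d_k>0$, or $\Gamma^k$ is an extreme rule and $s_k\ge a>0$. Hence $e_k>0$ for all $k$, by induction.

\textit{Part II.} The test $\Gamma^k$ is determined by the two subsets of $\{0,1\}^{n+1}$ on which the LR exceeds and equals the threshold. Indeed, the law of $(u_0^{k-1},\bm u^k)$ under $H_0$ is positive and does not depend on $k$, so the condition $q_0^k=\alpha$ fixes $\lambda$ whenever the second subset is nonempty. Thus $d_k$ takes only finitely many values.

Since $0\le d_k\le e_k\to0$, we have $d_k=0$ for all large $k$. For such $k$, Lemma~\ref{lem}(1) gives $\Gamma^k=\Gamma_\theta$ for some $\theta\le\theta^*$, and
\[
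s(\Gamma_\theta)\,e_{k-1}=e_k\le a\,e_{k-1}.
\]
As $e_{k-1}>0$, Lemma~\ref{lem}(2) forces $\theta=\theta^*$, and hence $e_k=a\,e_{k-1}$.\hfill$\square$

\end{document}
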